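# Minimax Rates and Confidence Sets for Distributional Random Forests under Complex Survey Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the survey distributional random forest (SDRF) of Zou, Matabuena and Kosorok, which estimates a conditional law from a stratified multistage sample. Its existing guarantee is consistency at an atom of the covariate law, assuming that the fitted leaves track leaves grown on the whole population. We remove both assumptions. Under negatively associated first-stage designs, we bound the finite-sample risk for any split rule, sampling fraction and cluster sizes. With a geometric constraint on the cuts, the forest attains the squared-error rate $n^{-2\beta/(2\beta+p)}+n_1^{-2\beta/(2\beta+r)}$, which we show is minimax. Here $n$ units are sampled in $n_1$ clusters, $\beta\le1$ is the smoothness, and the frame may determine $r$ of the $p$ covariates. Our main result is that, under strongly Rayleigh first-stage designs, the forest error is asymptotically a Horvitz–Thompson total when the share $q$ of clusters used for splitting tends to zero. This gives asymptotically exact confidence sets for finite-population and super-population conditional laws. For every fixed $q$, the limit can be non-Gaussian.

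## 1. Introduction

We consider inference on the conditional law $P_{Y\mid X=x}$ from a sample drawn with unequal probabilities, strata and clusters. Zou, Matabuena and Kosorok (2025), henceforth ZMK, introduced the SDRF for this problem. Each tree resamples the data and assigns each primary sampling unit (PSU) to a splitting subsample with probability $q$. The tree is grown on that subsample by a maximum mean discrepancy (MMD) criterion. Its leaves are filled with the weighted outcomes of the other PSUs.

**A motivating question.** ZMK use the forest to compare the joint law of two diabetes biomarkers across subgroups of the U.S. population. Deciding whether an observed difference exceeds sampling error requires the size and distribution of that error.

**What the existing theorem provides.** The main result of ZMK, their Theorem 10, states that the MMD error tends to zero. It requires $x$ to be an atom, the sampling fraction to stay positive, and the clusters to be bounded. Its condition (B2) assumes that the fitted leaf nearly equals the leaf a census would produce. Two of its hypotheses also conflict: (A2) bounds the population share of a ball of radius $\varepsilon$ around $x$ by a multiple of $\varepsilon^p$, which is impossible at an atom. ZMK defer convergence rates and pose confidence intervals as an open problem, since the i.i.d. Hoeffding decomposition is unavailable.

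**A stability view.** A single greedy leaf need not converge to anything. We show instead that the *conditional law of the leaf given the sample* is nearly nonrandom when $q$ is small. This follows from a variance contraction under thinning, valid for every strongly Rayleigh design. Combined with a dyadic decomposition of the leaves, it replaces the Hoeffding decomposition.

**Contributions.**

- *Rates.* Theorem 4 bounds the risk by the inverse of a local effective number of PSUs. Theorem 5 gives matching upper and lower bounds, without logarithmic factors.
- *Inference.* Theorem 7 linearizes the forest with an explicit remainder. Theorem 8 and Corollary 9 give a consistent covariance estimator and confidence sets. For shape-regular leaves with nondegenerate variance, $q$ may tend to zero arbitrarily slowly.
- *Necessity.* Proposition 11 shows that Gaussian limits fail for every fixed $q$, even with the MMD rule under Bernoulli sampling.

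**Related work.** For i.i.d. data, Wager and Athey (2018) prove asymptotic normality of honest forests. Ćevid et al. (2022) introduce distributional forests, and Näf et al. (2023) obtain their Gaussian limit. Bladt and Lemvig (2026) treat consistency under general bootstrap weights. The closest result on rates and inference is due to Young and Bühlmann (2025). They assume i.i.d. clusters whose covariates are either independent or identical within a cluster, with no sampling design. Our geometric constraint is a version of the shape regularity of Bettinger, Portier and Saumard (2025).

For survey data, Toth and Eltinge (2011) and Toth and McConville (2024) prove consistency of trees and forests. An et al. (2026) obtain design-based inference with general learners for population means, where the learner is a nuisance. Riaño (2026) describes design-based variance theory for bagged estimators as a long-standing open problem. Shimizu (2024) studies kernel regression with cluster-level covariates when each cluster has a bounded expected number of points per window. The second term of our rate covers the regime beyond that restriction; for $r=0$ it resembles the phase transition of Cai and Yuan (2011). We know of no earlier minimax rate or Gaussian limit for pointwise forest estimates under dependent survey designs. The sources of our proof techniques are credited where they are used.

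**Outline.** Section 2 gives the setting and Section 3 the results. Sections 4 and 5 discuss implementation and limitations. Proofs are in the Supplementary Material.

## 2. Set-up and Background

The population consists of i.i.d. triples $(X_i,Y_i,Z_i)$, $i\le N$, with $X_i\in[0,1]^p$ and $Y_i$ in a Polish space. The frame variables $Z^N=(Z_1,\dots,Z_N)$ determine the strata, the PSUs and the design. They may be correlated with $(X_i,Y_i)$ or even contain it. The point $x$ is fixed. Throughout, $K\ge4$ is fixed, and $C$ denotes constants depending only on $p$ and $K$ unless stated otherwise.

### 2.1 Survey Design

Let $I_c$ indicate selection of PSU $c$. Unit $i$ has inclusion indicator $\xi_i$, inclusion probability $\pi_i>0$ and weight $W_i=\xi_i/\pi_i$. Joint inclusion probabilities are written $\pi_{ij}$.

*Assumptions on the sampling design*

- **(P1)** The samples within PSUs are drawn independently of each other and of $(I_c)$, by arbitrary designs.
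- **(P2)** $(I_c)$ is *negatively associated* (NA): increasing functions of disjoint groups of coordinates have nonpositive covariance.
- **(P3)** $(I_c)$ is *strongly Rayleigh*: the polynomial $\mathbb E\prod_cw_c^{I_c}$ is stable, meaning that it has no zero with all $\operatorname{Im}w_c>0$.

We always assume (P1).

**Remark 1.** Condition (P3) implies (P2). It holds for Poisson sampling, simple random sampling without replacement (SRSWOR), and rejective, Sampford and pivotal sampling, with any number of independent strata (Borcea, Brändén and Liggett, 2009; Brändén and Jonasson, 2012). Condition (P2) also holds for the distinct PSUs of an unequal-probability sample with replacement, since multinomial counts are NA.

We treat two probability spaces at once. The *design space* conditions on the whole population, which may then be any fixed array. The *frame space* conditions only on $Z^N$. In both, the pairs $(X_i,Y_i)$ are independent of each other and of the sample selection. Call their laws $P_i$; these are point masses in the design space. Put
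$$\nu=\sum_iP_i,\qquad \hat\nu=\sum_iW_i\delta_{(X_i,Y_i)},\qquad\text{so that }\mathbb E\hat\nu=\nu .$$
We write $\nu f=\int f\,d\nu$, and $\nu(L)$ for the mass of $\{X\in L\}$. Unless the joint law is specified, statements hold in either space.

### 2.2 Kernel Mean Embeddings

Let $\Phi$ be a measurable map from the outcome space to a separable Hilbert space $\mathcal H$, with $\|\Phi\|\le1$. Set $d(P,P')=\|P\Phi-P'\Phi\|$. For $\Phi(y)=\mathbf k(y,\cdot)$, this is the MMD of the kernel $\mathbf k$. The map need not be the one used for splitting. For example, $\Phi(y)=1(y\le y_0)$ gives the conditional distribution function. Write $\mu(u)=\mathbb E[\Phi(Y)\mid X=u]$ under the super-population law.

## 3. The SDRF Algorithm and Theoretical Results

Each tree draws resampling multipliers $n_i^*\ge0$. Independently, it draws i.i.d. Bernoulli$(q)$ variables $S_c$, where $q\le1-1/K$. It is grown on the sampled PSUs with $S_c=1$, and its leaf containing $x$ is a box $L$. Its estimation measure is
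$$\tilde\nu=\sum_c\sum_{i\in c}\tilde W_i\,\delta_{(X_i,Y_i)},\qquad \tilde W_i=W_i\,n_i^*\,\frac{1-S_c}{1-q}.$$
The $B$ trees are i.i.d. given the data.

**Definition 2 (SDRF estimator and leaf target).** With $\nu(\cdot\mid L)$ denoting the normalized law of $Y$ on $\{X\in L\}$, let
$$\hat P=\frac1B\sum_{b=1}^B\tilde\nu_b(\cdot\mid L_b),\qquad \bar P=\frac1B\sum_{b=1}^B\nu(\cdot\mid L_b).$$
A fixed default law is used on leaves of mass zero. Put $\hat\mu=\hat P\Phi$ and $\bar\mu=\bar P\Phi$.

In the design space, $\bar P$ is the fitted forest with its leaves filled by a census. If the leaves isolate an atom $x$, it equals ZMK's finite-population target $P^N_{Y\mid X=x}$.

### 3.1 Splitting Rule

The SDRF maximizes the squared MMD between the two children, multiplied by the product of their estimated shares. Our bounds hold for any rule. They depend on it only through the sizes of its leaves.

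Fix a finite nonrandom family of boxes $Q$ with $\nu(Q)>0$, called *windows*. A leaf is *covered* if $L\subset Q$ and $\nu(L)\ge\nu(Q)/K$ for some window. Let $Q(L)$ be the first such window, and let $t$ be the probability that a leaf is not covered. Define
$$u_{c,Q}=\frac1{\nu(Q)}\sum_{i\in c}W_i1(X_i\in Q),\qquad m_Q=\Big(\sum_c\mathbb Eu_{c,Q}^4\Big)^{-1/3},\qquad \frac1m=\sum_Q\frac1{m_Q}.$$
Thus $m_Q$ is an effective number of PSUs: it equals $k$ when $k$ sampled PSUs share the mass of $Q$ equally. Since $\sum_c\mathbb Eu_{c,Q}=1$, Hölder's inequality gives
$$\sum_c\mathbb Eu_{c,Q}^2\le 1/m_Q. \tag{1}$$
Windows enter only the analysis.

A tree is *$h$-regular*, for $0<h\le1$, if it obeys three rules:

- A node is cut as long as it has a side longer than $h$.
- Only such sides are cut.
- Each cut leaves length at least $h/4$ in both children.

The MMD criterion may choose freely among these cuts. Every leaf then has sides in $[h/4,h]$, and $L$ lies in the single window $Q_h=\{u\in[0,1]^p:|u-x|_\infty\le h\}$.

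### 3.2 Resampling

*Assumptions on the multipliers*

- **(W1)** For $i\in c$, $n_i^*=G_cV_i$ with nonnegative factors. Given the data and possibly an auxiliary variable, $(G_c)$ is NA, and the blocks $(V_i)_{i\in c}$ are independent of each other and of $(G_c)$. Under the same conditioning, $\mathbb EG_c=\mathbb EV_i=1$ and $\mathbb E(n_i^*)^4\le K$.
- **(W2)** Condition (W1) holds without an auxiliary variable, and the law of each block depends only on the data of its PSU. The $G_c$ are either i.i.d. with a fixed law, or independent Efron bootstrap counts within strata having fixed numbers of sampled PSUs.

**Remark 3.** In ZMK's three pseudo-population schemes, the $G_c$ are multinomial counts, possibly rescaled by functions of the pseudo-population. Under their conditions these schemes satisfy (W1), once normalized to mean one. For stratified SRSWOR of PSUs, their scheme produces Efron counts and satisfies (W2). With other designs, (W2) is met by i.i.d. Poisson(1) multipliers or by no resampling.

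### 3.3 Honesty

- **(H)** The leaf is a function of the labels, data and multipliers of the PSUs with $S_c=1$, and of independent randomness.

Under a dependent design, (H) does not make the two subsamples independent, and we do not use such independence. The rate results do not need (H).

### 3.4 Consistency and Rates

**Theorem 4 (Risk bound).** Under (P2) and (W1), for every split rule and every $B\ge1$,
$$\mathbb E\,d(\hat P,\bar P)^2\le C/m+4t .$$

To state the super-population rate, fix $\beta\in(0,1]$, $r\in\{0,\dots,p\}$ and integers $1\le n_1\le n\le N$. Let $\mathcal M$ be the class of population laws and designs satisfying (P2) and the following conditions.

- **(M1)** $X$ has a density between $1/K$ and $K$, and $\|\mu(u)-\mu(u')\|\le K|u-u'|_\infty^\beta$.
- **(M2)** Given $Z$, the last $p-r$ covariates have a density bounded by $K$. This is void if $r=p$.
- **(M3)** Almost surely, $W_i\le KN/n$ for every unit, and $\sum_{i\in c}W_i\le KN/n_1$ for every PSU.

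Condition (M3) describes a roughly self-weighting sample of $n$ units in $n_1$ PSUs.

**Theorem 5 (Minimax rate).** Let $h=\max\{n^{-1/(2\beta+p)},\,n_1^{-1/(2\beta+r)}\}$. Under the joint law, every $h$-regular SDRF satisfying (W1) has
$$\sup_{\mathcal M}\mathbb E\,d(\hat P,P_{Y\mid X=x})^2\le C\Big(n^{-\frac{2\beta}{2\beta+p}}+n_1^{-\frac{2\beta}{2\beta+r}}\Big).$$
If $\Phi$ is not constant, every estimator has worst-case risk at least $c$ times the expression in parentheses, where $c>0$ depends only on $p$ and $\Phi$. This remains true if the estimator knows $Z^N$.

In particular, adding units within PSUs stops improving the rate once $n$ exceeds $n_1^{(2\beta+p)/(2\beta+r)}$.

ZMK impose second-order conditions rather than (P2). Their conclusion also follows for their full class of designs, with no oracle leaf and no smoothness assumption.

**Proposition 6.** Assume the design and multiplier conditions of ZMK's Theorem 10, with moment bounds uniform in $N$. Let $x$ be an atom. Suppose that, for almost every population, $\nu(L\setminus\{x\})/N\to0$ in design probability. Then, for almost every population and any numbers of trees, $d(\hat P,P^N_{Y\mid X=x})$ and $d(\hat P,P_{Y\mid X=x})$ tend to zero in design probability.

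### 3.5 Inference Result

Write $\mu_\nu(L)=\nu(\Phi\mid L)$. For a covered leaf define
$$z_L(u,y)=\frac{1(u\in L)}{\nu(L)}\{\Phi(y)-\mu_\nu(L)\},$$
and put $z_L=0$ otherwise. Let $\Lambda$ be the law of $L$ over both the sample and the tree randomness. The function $z=\int z_L\,\Lambda(dL)$ is nonrandom and satisfies $\nu z=0$. Set
$$T=\sum_iW_i\,z(X_i,Y_i),\qquad \delta=(q+B^{-1})^{1/4}+m^{-1/4}+t\sqrt m .$$

**Theorem 7 (Linear representation).** Under (P3), (W2) and (H), for every split rule,
$$\mathbb E\,\|\hat\mu-\bar\mu-T\|\le C\,\delta\,m^{-1/2}.$$

Let $\Sigma$ be the covariance operator of $T$, and let $s^2=\|\Sigma\|_{\rm op}$. To estimate $\Sigma$, define $\hat z_L$ by the formula for $z_L$ with $\hat\nu$ in place of $\nu$. Use this formula for every leaf with $\hat\nu(L)>0$, and zero otherwise. Put
$$\hat z_i=\frac1B\sum_b\hat z_{L_b}(X_i,Y_i),\qquad \hat\Sigma=\sum_{i,j}A_{ij}W_iW_j\,\hat z_i\otimes\hat z_j .$$
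This is the usual survey linearization with the partitions held fixed. There are three choices of coefficients:

- **(a)** In the design space, with all $\pi_{ij}>0$: $A_{ij}=1-\pi_i\pi_j/\pi_{ij}$, where $\pi_{ii}=\pi_i$.
- **(b)** In the frame space: the same coefficients, except that $A_{ii}=1$.
- **(c)** In either space: $A_{ij}=1$ if $i$ and $j$ share a PSU, and $A_{ij}=0$ otherwise.

We require bounded row sums.

- **(V)** With $\bar A_{cc'}=\max_{i\in c,\,j\in c'}|A_{ij}|$, almost surely $\sum_{c'}I_{c'}\bar A_{cc'}\le K$ for every sampled $c$.

Let $\hat\lambda_j$ be the eigenvalues of $\hat\Sigma$. Let $\hat c$ be the $(1-\alpha)$-quantile of $\sum_j\hat\lambda_jg_j^2$, where the $g_j$ are independent standard normal. The confidence set is
$$\mathcal C=\{P':d(\hat P,P')^2\le\hat c\}.$$

**Theorem 8 (Confidence sets).** Consider a sequence of problems satisfying (P3), (W2), (H) and (V), with
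$$\delta=o(ms^2),\qquad \operatorname{tr}\Sigma=O(s^2). \tag{2}$$
Then $\hat c=O_P(1/m)$ and $\liminf\mathbb P(\bar P\in\mathcal C)\ge1-\alpha$.

The coverage tends to exactly $1-\alpha$ in case (a), and in case (b) if $\sum_i\|P_iz\|^2=o(s^2)$. In these two cases, for real-valued $\Phi$,
$$(\hat\mu-\bar\mu)/\hat\Sigma^{1/2}\rightsquigarrow N(0,1).$$
The conclusions persist if $\bar P$ is replaced by any target at distance $o_P(s)$ from it.

One always has $\operatorname{tr}\Sigma\le C/m$. So if $t=0$ and $ms^2$ is bounded away from zero, (2) says only that $q\to0$, $B\to\infty$ and $m\to\infty$.

**Corollary 9 (Super-population inference).** Consider a sequence in $\mathcal M$ with $h$-regular trees, satisfying (P3), (W2), (H) and (V) with coefficients (b). Use the frame space and the window $Q_h$, and put $\tau^2=(nh^p)^{-1}+(n_1h^r)^{-1}$. Suppose that
$$q\to0,\qquad B\to\infty,\qquad \tau\to0,\qquad h^{2\beta}+(Nh^r)^{-1}=o(\tau^2),$$
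and that $\mathbb P(s\ge c\tau)\to1$ for some $c>0$. Then, under the joint law,
$$\mathbb P(P_{Y\mid X=x}\in\mathcal C)\to1-\alpha,\qquad \hat c=O_P(\tau^2).$$
The condition on $s$ holds if $r<p$, $nh^{p-r}=O(n_1)$, $\pi_i\le Kn/N$, and $\operatorname{Var}(\langle f,\Phi(Y)\rangle\mid X=u)$ is bounded away from zero near $x$ for some unit vector $f$.

The condition $h^{2\beta}=o(\tau^2)$ is undersmoothing. The condition on $(Nh^r)^{-1}$ is automatic if $n=o(N)$. If $r<p$, it is automatic at every sampling fraction.

**Remark 10 (Nondegeneracy and elongated leaves).** For a unit vector $f$, let $v_f$ be the integral of $\operatorname{Var}_\nu(\langle f,\Phi\rangle\mid L)$ against $\Lambda$ over covered leaves. Then $v_f=\nu(\langle f,z\rangle\langle f,\Phi\rangle)$. Cauchy–Schwarz, used in the spirit of Lin and Jeon (2006), gives
$$\nu\langle f,z\rangle^2\ge v_f^2\big/\nu\big(\textstyle\bigcup Q\big). \tag{3}$$
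Under single-stage Poisson sampling with $\pi_i\asymp n/N$ and $\pi_i\le1/2$, we have $s^2\gtrsim(N/n)\,\nu\langle f,z\rangle^2$. With $M$ windows of comparable mass, this gives $ms^2\gtrsim v_f^2/M^2$.

Suppose also that $\nu/N$ has a covariate density bounded above and below. Rounding side lengths up to powers of two covers all leaves of volume $\asymp v$ by $M=O(\log^{p-1}(2/v))$ windows. For real-valued $\Phi$ with $v_f$ bounded below, Theorem 8 therefore allows leaves of any shape, once $1/q$, $B$ and $nv$ exceed a fixed power of $\log n$.

**Proposition 11 (Fixed split fraction).** Fix any $q\in(0,1)$. There are populations with $Y_i=\pm1$, sampled by Bernoulli$(1/2)$ sampling, and an SDRF with MMD splits, satisfying (W2), (H), $t=0$, $m\asymp N$, $ms^2\asymp1$ and $B\to\infty$, for which $\sqrt N\int y\,d(\hat P-\bar P)$ has a non-Gaussian limit law.

## 4. Practical Considerations

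**Variance coefficients.** Choice (c) needs only weights and PSU labels, and always satisfies (V). Choices (a) and (b) satisfy (V) under Poisson sampling. They also satisfy it under stratified two-stage SRSWOR with at least two draws at each stage. In that design, $|A_{ij}|\le1$ within a PSU, $|A_{ij}|\le1/(k-1)$ between PSUs of a stratum with $k$ draws, and $A_{ij}=0$ across strata.

**Computation.** Each $\hat z_i$ is a linear combination of the sampled $\Phi(Y_j)$. The eigenvalues of $\hat\Sigma$ can therefore be computed from the kernel Gram matrix, without regrowing any tree.

**Tuning.** For inference, $q$ should be small. Under (H), a data-dependent bandwidth in the splitting kernel must be computed from the splitting subsample. The map $\Phi$ defining $\mathcal C$ is fixed in advance.

## 5. Discussion

The SDRF attains the minimax rate and admits Gaussian inference without any convergence of its individual splits. The proof also addresses ZMK's question about ratio bias. The nonlinear part of the Hájek ratios on covered leaves is $O(1/m)$ in mean for every $B$, so it does not accumulate across trees.

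The results are pointwise, and the optimal $h$ depends on $\beta$. Systematic sampling and calibrated weights are not covered by the rate and inference theorems. We do not obtain exact inference at fixed $q$; by Proposition 11, it cannot in general rest on a Gaussian limit.

# Supplementary Material

We write $\|U\|_{L_k}=(\mathbb E\|U\|^k)^{1/k}$ and use three published facts.

- **(F1)** Unions of independent NA families are NA, as are increasing functions of disjoint parts of an NA family (Joag-Dev and Proschan, 1983).
- **(F2)** The expectation of a convex function of a sum of NA variables is at most its value for independent variables with the same marginals (Shao, 2000, Theorem 1).
- **(F3)** Strongly Rayleigh laws are NA and remain strongly Rayleigh after conditioning on inclusions. A strongly Rayleigh set can be padded with dummy elements to form a strongly Rayleigh set of fixed size (Borcea, Brändén and Liggett, 2009; see Theorems 4.2 and 4.9).

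## S1. Maximal Inequalities

The first lemma is a dyadic argument of Rademacher–Menshov type; compare Bickel and Wichura (1971). For $j\in\mathbb N_0^d$, write $|j|=\max_lj_l$.

**Lemma S1.** Let $\rho$ be a probability measure on $\mathbb R^d$, and let $\zeta$ be a random Hilbert-valued measure with variation $|\zeta|$. Let $k\in\{2,4\}$ and $M>0$, with $M\ge1$ if $k=4$. Put
$$\psi_2(v)=(v/M)^{1/2},\qquad \psi_4(v)=(v^2/M^2+v/M^3)^{1/4}.$$
Suppose that, for every Borel $\theta:\mathbb R^d\to[0,1]$,
$$\|\zeta\theta\|_{L_k}\le\psi_k(\rho\theta),\qquad \||\zeta|\theta\|_{L_k}\le\rho\theta+\psi_k(\rho\theta). \tag{S1}$$
Let $J\ge0$ be the least integer with $2^J\ge M$. There are nonrandom finite families $\Theta_j$ of such functions, indexed by $j\in\{0,\dots,J\}^d$, with $\sum_{\theta\in\Theta_j}\rho\theta\le1$ and the following property. Every box $R$ has a decomposition
$$\zeta(R)=\sum_{\kappa=1}^{2^d}\pm\sum_j\zeta\theta_{\kappa,j,R}+\operatorname{Rem}(R),\qquad \Big\|\sup_R\|\operatorname{Rem}(R)\|\Big\|_{L_k}\le CM^{-1+1/k}. \tag{S2}$$
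Here $\theta_{\kappa,j,R}\in\Theta_j\cup\{0\}$ is nonrandom, the signs depend only on $\kappa$, and $C$ depends only on $d$. If $k=4$, then
$$\Big\|\max_{\theta\in\Theta_j}\|\zeta\theta\|\Big\|_{L_4}\le C2^{-|j|/4}M^{-1/2}. \tag{S3}$$
Consequently, $\zeta^*=\sup_R\|\zeta(R)\|$ satisfies:

- (i) If $k=2$, then $\|\zeta^*\|_{L_2}\le CM^{-1/2}\log^d(2+M)$.
- (ii) If $k=4$, then $\|\zeta^*\|_{L_4}\le CM^{-1/2}$.
- (iii) If $k=4$ and also $\|\zeta\theta\|_{L_2}\le\eta\,\psi_2(\rho\theta)$ for all $\theta$, then $\|\zeta^*\|_{L_2}\le C(\eta^{1/2}+M^{-1/4})M^{-1/2}$.

*Proof.* Let $F_l$ be the $l$th marginal distribution function of $\rho$, and let $U$ be uniform on $[0,1]$. Define
$$\phi_{l,v}(u)=\mathbb P\{(1-U)F_l(u_l-)+UF_l(u_l)<v\}.$$
These functions increase in $v$, with $\phi_{l,0}=0$ and $\rho\phi_{l,v}=\min(v,1)$. Let $\Theta_j$ consist of the products over $l$ of increments of $\phi_{l,\cdot}$ over dyadic subintervals of $[0,1]$ of length $2^{-j_l}$. Its members sum to at most one, and each has $\rho\theta\le2^{-|j|}$.

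A box indicator is a signed sum of $2^d$ products of indicators of left half-lines. For a half-line in coordinate $l$, round its mass down to a multiple $v_l$ of $2^{-J}$. Its indicator lies between $\phi_{l,v_l}$ and $\phi_{l,v_l+2^{-J}}$. Binary expansion of the $v_l$ writes $\prod_l\phi_{l,v_l}$ as a sum containing at most one member of each $\Theta_j$.

The rounding error is at most a sum of $d$ slab functions $\phi_{l,v+2^{-J}}-\phi_{l,v}$. Each slab has mass $a\le1/M$, and the masses sum to at most one in each coordinate. By (S1), the $k$th moment of $|\zeta|$ on a slab is at most $CaM^{1-k}$. Bounding the maximum over slabs by the sum of $k$th powers proves (S2).

Similarly, $\sum_{\Theta_j}\psi_2(\rho\theta)^2\le1/M$, which gives (i). For $M\ge1$ we have $2^{|j|}\le2M$, so $\sum_{\Theta_j}\psi_4(\rho\theta)^4\le3\cdot2^{-|j|}M^{-2}$. This gives (S3) and (ii). Under (iii), the $j$th maximum has $L_2$ norm at most
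$$C\min(\eta,2^{-|j|/4})M^{-1/2}\le C\eta^{1/2}2^{-|j|/8}M^{-1/2},$$
which is summable in $j$. ∎

**Lemma S2.** Assume (P2) and (W1). Let $f$ be bounded and Hilbert-valued, and put $y_c=\sum_{i\in c}W_i\|f(X_i,Y_i)\|$. Both $U=(\hat\nu-\nu)f$ and $U=(\tilde\nu-\nu)f$ satisfy
$$\mathbb E\|U\|^2\le C\sum_c\mathbb Ey_c^2,\qquad \mathbb E\|U\|^4\le C\Big(\sum_c\mathbb Ey_c^2\Big)^2+C\sum_c\mathbb Ey_c^4 .$$

*Proof.* First let $f\ge0$ be real. The $y_c$ are NA by (P1), (P2) and (F1), so (F2) gives both bounds for $\hat\nu$.

Given the data and the auxiliary variable, the PSU contributions to $\tilde\nu f$ are NA. Their means are $y_c$, and Minkowski's inequality bounds their fourth moments by $Cy_c^4$. By (F2), the conditional second and fourth moments of $(\tilde\nu-\hat\nu)f$ are at most $C\sum y_c^2$ and $C(\sum y_c^2)^2$. Negative association gives $\mathbb E(\sum y_c^2)^2\le(\sum\mathbb Ey_c^2)^2+\sum\mathbb Ey_c^4$. This proves the bounds for $\tilde\nu$. A signed $f$ is handled through its positive and negative parts.

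In finite dimension, apply the real bounds to $\langle g,f\rangle$ with $g$ standard Gaussian, and average over $g$. We have $\mathbb E_g\langle g,U\rangle^2=\|U\|^2$ and $\mathbb E_g\langle g,U\rangle^4=3\|U\|^4$. Also, $\sum_{i\in c}W_i|\langle g,f(X_i,Y_i)\rangle|$ has $L_4(g)$ norm at most $3^{1/4}y_c$. Minkowski's inequality yields the stated bounds with dimension-free constants. Projection extends them to the general case. ∎

For a window $Q$, define a measure on the covariate space, with values in $\mathcal H\oplus\mathbb R$, by
$$\Gamma_Q\theta=\nu(Q)^{-1}(\hat\nu-\nu)\{\theta1_Q\,(\Phi,1)\}.$$
Define $\tilde\Gamma_Q$ in the same way from $\tilde\nu$. Let $u_c(\theta)=\nu(Q)^{-1}\sum_{i\in c}W_i(\theta1_Q)(X_i)$. Let $\rho_Q$ be the normalization of the measure
$$\theta\mapsto\frac{\nu(\theta1_Q)}{\nu(Q)}+m_Q\sum_c\mathbb E[u_c(\theta)u_{c,Q}]+m_Q^3\sum_c\mathbb E[u_c(\theta)u_{c,Q}^3].$$
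By (1), this measure has total mass at most 3. Hence
$$\sum_c\mathbb Eu_c(\theta)^k\le3m_Q^{1-k}\rho_Q\theta\quad(k=2,4),\qquad |\Gamma_Q|\theta\le\sqrt2\,(\|\Gamma_Q\theta\|+6\rho_Q\theta).$$
The variation bound also holds for $\tilde\Gamma_Q$. By Lemma S2, both measures satisfy (S1), up to a constant factor, for $k=2,4$ and $M=m_Q$.

Put $\Delta=\max_Q\Gamma_Q^*$ and $\tilde\Delta=\max_Q\tilde\Gamma_Q^*$. When $m\ge1$, summing Lemma S1(ii) over the windows gives
$$\mathbb E\Delta^2+\mathbb E\tilde\Delta^2\le C/m. \tag{S4}$$

## S2. Rates of Convergence

For a covered leaf put $w(L)=\{\nu(Q(L))/\nu(L)\}\,(1,\mu_\nu(L))$, so that $\|w(L)\|\le C$. The bilinear product $(w_0,w_1)\star(\gamma,a)=w_0\gamma-aw_1$ has norm at most the product of the norms. Since $\nu z_L=0$,
$$\hat\nu z_L=w(L)\star\Gamma_{Q(L)}(L),\qquad \tilde\nu z_L=w(L)\star\tilde\Gamma_{Q(L)}(L). \tag{S5}$$

*Proof of Theorem 4.* Since $d\le2$, we may assume $m\ge1$. For a covered leaf let $e=\mu_{\tilde\nu}(L)-\mu_\nu(L)$ and $D=\tilde\nu(L)/\nu(L)-1$. Then $(1+D)e=\tilde\nu z_L$, even when $\tilde\nu(L)=0$. Also $|D|\le K\tilde\Delta$ and $\|e\|\le2$. Therefore
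$$\|e\|\le C\tilde\Delta,\qquad \|e-\tilde\nu z_L\|\le C\tilde\Delta^2 . \tag{S6}$$
An uncovered leaf contributes squared error at most 4. Convexity and (S4) finish the proof. ∎

*Proof of Theorem 5, upper bound.* We treat any $h\le1$ with $Nh^r\ge1$. Work in the frame space with $Q=Q_h$, and write $P$ for the super-population law of $(X,Y)$. Then $P(Q)\asymp h^p$, and (M2) gives $P_i(Q)\le Ch^{p-r}$.

Consider the function of $Z^N$ given by
$$\zeta\theta=\{NP(Q)\}^{-1}(\nu-NP)\{\theta1_Q(\Phi,1)\}.$$
It is a centered sum of independent terms. Before centering, their norms are at most $C/(Nh^r)$, and their expected norms sum to at most $\sqrt2\rho\theta$, where $\rho=P_X(\cdot\mid Q)$. The fourth-moment bound for independent sums verifies (S1), up to a constant, with $M=Nh^r$. Thus $\Delta_0=\zeta^*$ satisfies
$$\mathbb E\Delta_0^2\le C/(Nh^r).$$

Every leaf has $P(L)/P(Q)\ge a_0:=8^{-p}K^{-2}$. On the event $E=\{\Delta_0\le a_0/2\}$, we have $\nu(Q)\asymp Nh^p$ and $\nu(L)\ge a_0\nu(Q)/3$. So $t=0$ after enlarging the covering constant. The ratio argument for (S6), together with (M1), gives
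$$d(\bar P,P_{Y\mid X=x})\le C(\Delta_0+h^\beta). \tag{S7}$$

Given $Z^N$ and the selected units, the indicators $1(X_i\in Q)$ are independent. Rosenthal's inequality for nonnegative sums and (M3) bound the conditional mean of $\{\nu(Q)u_{c,Q}\}^4$ by
$$C\Big(\sum_{i\in c}W_iP_i(Q)\Big)^4+C\sum_{i\in c}W_i^4P_i(Q)\le C\Big(\frac{Nh^{p-r}}{n_1}+\frac Nn\Big)^3\sum_{i\in c}W_iP_i(Q).$$
Summing over $c$ and averaging over the design gives, on $E$,
$$1/m\le C\{(nh^p)^{-1}+(n_1h^r)^{-1}\}=C\tau^2 . \tag{S8}$$
Moreover $\mathbb P(E^c)\le C/(Nh^r)\le C\tau^2$. Theorem 4 and (S7) bound the joint risk by $C(h^{2\beta}+\tau^2)$. The stated choice of $h$ has $\tau^2\le2h^{2\beta}$. ∎

*Proof of Theorem 5, lower bound.* Take $X$ uniform and $Y\in\{y_0,y_1\}$, where $\Phi(y_0)\ne\Phi(y_1)$.

For the first term, take $Z$ constant and draw $n$ units by SRSWOR, so that the sample is i.i.d. With $h=n^{-1/(2\beta+p)}$, compare the success probabilities $1/2$ and $1/2+(h-|u-x|_\infty)_+^\beta/4$. Both satisfy (M1). The Kullback–Leibler divergence between the sample laws is at most $Cnh^{2\beta+p}=C$. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives risk at least $ch^{2\beta}$.

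For the second term, put $h=n_1^{-1/(2\beta+r)}$ and
$$\varphi(u)=\Big(1-h^{-1}\max_{l\le r}|u_l-x_l|\Big)_+,$$
with $\varphi\equiv1$ if $r=0$. The set $\{\varphi>0\}$ has volume $v\in[h^r,(2h)^r]$. Let $J=\lceil n_1v\rceil$, so that $h^{-2\beta}\le J\le Ch^{-2\beta}$. Set $Z=0$ when $\varphi(X)=0$, and otherwise draw $Z$ uniformly from $\{1,\dots,J\}$. For $\sigma\in\{\pm1\}^J$ and $\sigma_0=0$, let
$$\mathbb P(Y=y_1\mid X,Z)=\tfrac12+\tfrac1{10}\sigma_Z\varphi(X).$$
Given $X$ alone, this probability is $1/2+\bar\sigma\varphi(X)/10$, where $\bar\sigma$ is the mean sign. Condition (M2) holds. Condition (M1) holds whenever $|\bar\sigma|\le10J^{-1/2}$.

Divide each group of units with equal $Z$ into as few PSUs as possible of size $N_c\le2N/n_1$. Select PSUs independently with probability $1/2$. In each selected PSU, draw $\lceil nN_c/N\rceil$ units by SRSWOR. This design satisfies (P2) and (M3), and does not depend on $\sigma$.

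Each of the $J$ groups has mean size at most $N/n_1$. By Markov's inequality it forms at most one PSU with probability at least $1/2$. It is therefore entirely unsampled with probability at least $1/4$. Under the uniform prior on $\sigma$, the signs of unsampled groups remain independent and uniform given the data and $Z^N$. Every estimator $\hat\sigma$ of $\bar\sigma$ thus has Bayes risk at least $1/(4J)$.

By orthogonal projection onto a segment, an estimator of $\mu(x)$ gives an estimator $\hat\sigma\in[-10J^{-1/2},10J^{-1/2}]$. Signs with $|\bar\sigma|>10J^{-1/2}$ contribute at most
$$4\,\mathbb E\big[\bar\sigma^21(|\bar\sigma|>10J^{-1/2})\big]\le\frac{4J}{100}\,\mathbb E\bar\sigma^4\le\frac{0.12}J$$
to its Bayes risk. Some admissible $\sigma$ therefore has risk at least $0.13/J\ge ch^{2\beta}$. ∎

*Proof of Proposition 6.* ZMK's multiplier means are uniformly $1+o_P(1)$. Normalizing them to one changes every leaf law by $o_P(1)$ in total variation.

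Their conditions give bounded weights and bounded PSU sizes. They also give bounded absolute row sums for the covariance matrix of $(W_i)$ and for the conditional covariance matrix of $(n_i^*)$. Conditioning successively on the sample and the multipliers yields $\operatorname{Var}(\sum_ia_i\tilde W_i)\le C\sum_ia_i^2$, with $C$ depending on their constants.

Apply Lemma S1(i) with $Q=[0,1]^p$, $M=N$, and $\rho$ the population covariate distribution. It gives $\mathbb E\tilde\Delta^2\to0$. Almost surely $\nu(\{x\})/N\to\mathbb P(X=x)>0$, so all leaves are eventually covered, and (S6) gives $d(\hat P,\bar P)\to0$. Next,
$$\mathbb E\,d(\bar P,P^N_{Y\mid X=x})\le2\,\mathbb E\nu(L\setminus\{x\})/\nu(\{x\})\to0.$$
The strong law in $\mathcal H$ gives $d(P^N_{Y\mid X=x},P_{Y\mid X=x})\to0$. ∎

## S3. Strongly Rayleigh Designs

The *record* of a PSU consists of its label and its sampled units, with their weights and observations. Let $\mathcal S$ be the set of observed records. Given the selected labels, the records are independent, with laws depending only on their own labels. For Hilbert-valued variables, write $\operatorname{Var}U=\mathbb E\|U-\mathbb EU\|^2$.

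The next lemma adapts the local-to-global contraction argument of Kaufman and Oppenheim (2020) and Cryan, Guo and Mousa (2021).

**Lemma S3.** Assume (P3). Let $f$ and $g$ be bounded Hilbert-valued functions of sets of records. Let $\mathcal S_q$ retain each member of $\mathcal S$ independently with probability $q$. Then
$$\operatorname{Var}f(\mathcal S)\le\mathbb E\sum_{e\in\mathcal S}\|f(\mathcal S)-f(\mathcal S\setminus e)\|^2, \tag{S9}$$
$$\operatorname{Var}\mathbb E[g(\mathcal S_q)\mid\mathcal S]\le q\,\mathbb E\|g(\mathcal S_q)\|^2. \tag{S10}$$

*Proof.* By (F3), add dummy records, ignored by $f$ and $g$, so that $\mathcal S$ has fixed size $k$. Its generating polynomial $\mathcal P$ is homogeneous and stable.

For a real vector $a$, the polynomial $u\mapsto\mathcal P(\mathbf 1+ua)=u^k\mathcal P(a+u^{-1}\mathbf 1)$ has only real roots. It therefore equals $\prod_l(1+u\lambda_l)$ with real $\lambda_l$. Comparing the coefficients of $u$ and $u^2$ shows that
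$$\mathbb E\sum_cI_ca_c=0\quad\Longrightarrow\quad\mathbb E\sum_{c\ne c'}I_cI_{c'}a_ca_{c'}=-\sum_l\lambda_l^2\le0. \tag{S11}$$

List the records in uniformly random order $e_1,\dots,e_k$. Put $M_j=\mathbb E[f\mid e_1,\dots,e_j]$ and $d_j=\mathbb E\|M_j-M_{j-1}\|^2$. We claim that $d_j\le d_{j+1}$.

Condition on $e_1,\dots,e_{j-1}$. The remaining labels are strongly Rayleigh of fixed size. Write $M_j-M_{j-1}=\phi(e_j)$. Averaging $\phi$ over the record for each label and applying (S11) coordinatewise gives $\mathbb E\langle\phi(e_j),\phi(e_{j+1})\rangle\le0$. The variable $U=M_{j+1}-M_{j-1}$ is symmetric in the exchangeable pair $(e_j,e_{j+1})$. Its conditional means given either member are thus $\phi(e_j)$ and $\phi(e_{j+1})$. Hence
$$0\le\mathbb E\|U-\phi(e_j)-\phi(e_{j+1})\|^2\le\mathbb E\|U\|^2-2\mathbb E\|\phi(e_j)\|^2 .$$
Averaging gives $d_j+d_{j+1}\ge2d_j$, which is the claim.

It follows that $\operatorname{Var}f\le kd_k\le k\,\mathbb E\|f(\mathcal S)-f(\mathcal S\setminus e_k)\|^2$. This is (S9).

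It also follows that $\operatorname{Var}M_j\le(j/k)\operatorname{Var}f$. Apply this to $f_j=\mathbb E[g_j\mid\mathcal S]$, where $g_j=g(\{e_1,\dots,e_j\})$. Since $\operatorname{Var}f_j=\mathbb E\langle M_j-M_0,g_j\rangle$, Cauchy–Schwarz gives $\operatorname{Var}f_j\le(j/k)\mathbb E\|g_j\|^2$. Let $b_j$ be the Binomial$(k,q)$ probabilities. Then $\mathbb E[g(\mathcal S_q)\mid\mathcal S]=\sum_jb_jf_j$, whose variance is at most
$$\Big(\sum_jb_j\sqrt{j/k}\,\|g_j\|_{L_2}\Big)^2\le q\sum_jb_j\mathbb E\|g_j\|^2 .$$
This is (S10). ∎

The next lemma deduces approximate normality from a zero-free region. This method is taken from Ghosh, Liggett and Pemantle (2017) and Michelen and Sahasrabudhe (2019).

**Lemma S4.** Assume (P3). Let $a_c$ be independent real variables, independent of $(I_c)$. Put $U=\sum_c(I_ca_c-\mathbb EI_ca_c)$ and $v_k=\sum_c\mathbb EI_c|a_c|^k$. For $0<\varepsilon\le1/2$,
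$$\big|\mathbb Ee^{iU}-e^{-\operatorname{Var}U/2}\big|\le C(v_2\varepsilon+\sqrt{v_4}/\varepsilon).$$

*Proof.* Replace $a_c$ by $a_c1(|a_c|\le\varepsilon)$. By (S9), extended to square-integrable sums by truncation, this changes $U$ by at most $\sqrt{v_4}/\varepsilon$ in $L_2$. Each of the two terms being compared changes by at most that amount. We may therefore assume $|a_c|\le\varepsilon$.

A homogeneous stable polynomial has no zero when all its arguments have positive real part, as one sees by multiplying the arguments by $i$. For complex $|w|\le1/\varepsilon$, each $\mathbb Ee^{wa_c}$ has positive real part. Evaluating $\mathcal P$ at these numbers, and at 1 for the dummies, shows that $\chi(w)=\mathbb Ee^{wU}$ has no zero on this disc.

Split the $a_c$ into positive and negative parts. Cauchy–Schwarz and (F2) give $|\chi(w)|\le\exp(Cv_2/\varepsilon^2)$ on the disc. By the Borel–Carathéodory inequality, the $k$th Taylor coefficient of $\log\chi$ is at most $Cv_2\varepsilon^{k-2}$ in modulus. Thus
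$$|\log\chi(i)+\operatorname{Var}U/2|\le Cv_2\varepsilon.$$
Both $\log\chi(i)$ and $-\operatorname{Var}U/2$ have nonpositive real part, so exponentiation does not increase their distance. ∎

## S4. Linear Representation

*Proof of Theorem 7.* The left side is at most 4, so assume $m\ge1$. Put $\eta^2=q+B^{-1}$ and $\hat\Lambda=B^{-1}\sum_b\delta_{L_b}$.

*Step 1 (ratios).* By (S4) and (S6),
$$\mathbb E\Big\|\hat\mu-\bar\mu-\frac1B\sum_b\tilde\nu_bz_{L_b}\Big\|\le C/m+2t .$$

*Step 2 (resampling).* Given the data, the variables $(\tilde\nu_b-\hat\nu)z_{L_b}$ are i.i.d. Their unconditional second moments are at most $C/m$, by (S4) and (S5). Their average is therefore within $C(mB)^{-1/2}$ of its conditional mean in $L_2$. It remains to bound that mean.

Let $\nu^\circ$ be the conditional expectation of $\tilde\nu$ given the data, the $S_c$, the multiplier factors of the splitting PSUs, and the tree's own randomness. These variables determine $L$. The weights of $\nu^\circ$ are
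$$W_i\,\frac{1-S_c}{1-q}\,\bar G_c=W_i\Big\{1+\frac{q-S_c}{1-q}+\frac{1-S_c}{1-q}(\bar G_c-1)\Big\},$$
where $\bar G_c$ is the conditional mean of $G_c$.

Take $f$ and $y_c$ as in Lemma S2. Given the data, the second term in braces contributes variance at most $Cq\sum_cy_c^2$ to $\nu^\circ f$. The third term vanishes for i.i.d. multipliers.

For Efron counts, condition also on the $S_c$. Consider a stratum with $k$ sampled PSUs, of which $j<k$ are used for splitting. On its other PSUs, $\bar G_c-1$ has a common value, with mean zero and variance $j/\{k(k-j)\}$. By Cauchy–Schwarz, the stratum contributes variance at most $C(j/k)\sum y_c^2$, the sum being over its PSUs. Strata are independent and $\mathbb E(j/k)=q$. In both cases,
$$\mathbb E\|(\nu^\circ-\hat\nu)f\|^2\le Cq\sum_c\mathbb Ey_c^2 .$$

Define $\Gamma_Q^\circ$ from $\nu^\circ$. By Jensen's inequality, $\Gamma_Q^\circ-\Gamma_Q$ satisfies (S1) with $k=4$, up to a constant. The last display allows us to apply Lemma S1(iii) with $\sqrt q$ in place of $\eta$. Summing second moments over the windows and using (S5) gives
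$$\mathbb E\Big\|\frac1B\sum_b(\tilde\nu_b-\hat\nu)z_{L_b}\Big\|\le C\big(B^{-1/2}+q^{1/4}+m^{-1/4}\big)m^{-1/2}.$$

*Step 3 (leaf law).* Under (W2), the joint law of the splitting multipliers depends only on the splitting records. By (H), the leaf can thus be generated from $\mathcal S_q$ and independent randomness. Apply (S10) after averaging over that randomness, and add the Monte Carlo variance. For every bounded Hilbert-valued function $g$ of the leaf,
$$\mathbb E\|(\hat\Lambda-\Lambda)g\|^2\le\eta^2\Lambda\|g\|^2 . \tag{S12}$$

The remaining error is
$$\frac1B\sum_b\hat\nu z_{L_b}-T=\int_{\text{covered}}w(L)\star\Gamma_{Q(L)}(L)\,(\hat\Lambda-\Lambda)(dL).$$
Insert (S2), with $k=4$, for each window. The remainders contribute at most $C(\sum_Qm_Q^{-3})^{1/4}\le Cm^{-3/4}$ in mean.

For fixed $\kappa$ and $j$, the corresponding term is
$$R_{\kappa,j}=\sum_Q\sum_{\theta\in\Theta_j(Q)}\{(\hat\Lambda-\Lambda)g_{Q,\theta}\}\star\Gamma_Q\theta,\qquad g_{Q,\theta}(L)=w(L)\,1\{Q(L)=Q,\ \theta_{\kappa,j,L}=\theta\}.$$
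Here $\Theta_j(Q)$ is empty beyond the finest level for $Q$. The functions $g_{Q,\theta}$ are bounded and have disjoint supports. Cauchy–Schwarz, (S12) and the second-moment bound in (S1) give
$$\mathbb E\|R_{\kappa,j}\|\le\Big(\eta^2\sum_{Q,\theta}\Lambda\|g_{Q,\theta}\|^2\Big)^{1/2}\Big(\sum_{Q,\theta}\mathbb E\|\Gamma_Q\theta\|^2\Big)^{1/2}\le C\eta\,m^{-1/2}.$$
This step needs no independence between $\hat\Lambda$ and $\Gamma_Q$.

Disjointness also gives $\|R_{\kappa,j}\|\le C\max_{Q,\theta}\|\Gamma_Q\theta\|$. By (S3), its mean is at most $C2^{-|j|/4}m^{-1/2}$. The geometric mean of the two bounds is $C\eta^{1/2}2^{-|j|/8}m^{-1/2}$, which sums over $\kappa$ and $j$ to at most $C\eta^{1/2}m^{-1/2}$. Adding the three steps proves the theorem. ∎

## S5. Confidence Sets

Write $z_i=z(X_i,Y_i)$, $y_c=\sum_{i\in c}W_i\|z_i\|$ and $\lambda_Q=\Lambda\{Q(L)=Q\}$. Then $y_c\le C\sum_Q\lambda_Qu_{c,Q}$. Jensen's inequality and (1) give
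$$\sum_c\mathbb Ey_c^2\le C/m,\qquad \sum_c\mathbb Ey_c^4\le C/m^3 . \tag{S13}$$
By (S9), $s^2\le\operatorname{tr}\Sigma\le C/m$. Hence (2) implies $\delta\to0$, $m\to\infty$ and $\delta m^{-1/2}=o(s)$.

Let $\tilde\Sigma=\sum_{i,j}A_{ij}W_iW_jz_i\otimes z_j$ and $\Sigma_A=\mathbb E\tilde\Sigma$.

**Lemma S5.** Under the assumptions of Theorem 8,
$$|\operatorname{tr}(\hat\Sigma-\Sigma_A)|+\|\hat\Sigma-\Sigma_A\|_{\rm HS}=O_P(\delta/m)=o_P(s^2).$$

*Proof.* By (V) and symmetry, the matrix $\bar A$ restricted to sampled PSUs has norm at most $K$ on both $\ell_2$ and $\ell_4$. Removing PSU $c$ changes $\tilde\Sigma$ by at most $2y_c(\bar Ay)_c$ in trace norm. By (S9) and (S13), the variances of $\operatorname{tr}\tilde\Sigma$ and of $\tilde\Sigma$ in Hilbert–Schmidt norm are at most
$$4\,\mathbb E\sum_cy_c^2(\bar Ay)_c^2\le4K^2\sum_c\mathbb Ey_c^4\le C/m^3 .$$

Now put $e_c=\sum_{i\in c}W_i\|\hat z_i-z_i\|$. The trace norm of $\hat\Sigma-\tilde\Sigma$ is at most $K(2|e|_2|y|_2+|e|_2^2)$. Since $|y|_2=O_P(m^{-1/2})$, it suffices to prove $|e|_2=O_P(\delta m^{-1/2})$. By (1), $U:=(\sum_{Q,c}u_{c,Q}^2)^{1/2}=O_P(m^{-1/2})$. There are three contributions to $e$.

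*Uncovered leaves.* Every leaf has $\hat\nu\|\hat z_L\|\le2$. Uncovered leaves therefore contribute $O_P(t)$ to $|e|_2$.

*Estimated leaf masses and means.* On the event $\Delta\le1/(2K)$, the ratio argument gives $\|\hat z_L-z_L\|\le C\Delta1_Q/\nu(Q)$ pointwise for covered leaves, where $Q=Q(L)$. This event has probability tending to one. The contribution is at most $C\Delta U=O_P(1/m)$.

*Estimated leaf law.* The function $\int z_L\,(\hat\Lambda-\Lambda)(dL)$ is bounded in norm by $C\sum_Q\Xi_Q1_Q/\nu(Q)$, where
$$\Xi_Q=\sup_u\Big\|\int1\{Q(L)=Q,\ u\in L\}\,w(L)\,(\hat\Lambda-\Lambda)(dL)\Big\|.$$
Identify a leaf $\prod_l(a_l,b_l]\cap[0,1]^p$ with $(a,b)\in\mathbb R^{2p}$. The condition $u\in L$ then defines a box in $\mathbb R^{2p}$.

For $\lambda_Q>0$, consider the measure $\lambda_Q^{-1}w\,(\hat\Lambda-\Lambda)$ restricted to $\{Q(L)=Q\}$. By (S12), it satisfies (S1), up to a constant, with $k=2$, $\rho=\Lambda(\cdot\mid Q(L)=Q)$ and $M=\lambda_Q/\eta^2$. For the variation condition, use $\hat\Lambda+\Lambda=(\hat\Lambda-\Lambda)+2\Lambda$. Lemma S1(i) gives
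$$\sum_Q\mathbb E\Xi_Q^2\le C\eta^2\log^{4p}(2+\eta^{-2})\le C\eta .$$
This contribution is at most $C(\sum_Q\Xi_Q^2)^{1/2}U=O_P(\eta^{1/2}m^{-1/2})$. All three contributions are $O_P(\delta m^{-1/2})$. ∎

*Proof of Theorem 8.* Let $g$ be a standard Gaussian sequence indexed by an orthonormal basis of $\mathcal H$. For a self-adjoint trace-class operator $D$, the quadratic form $\langle g,Dg\rangle$ has mean $\operatorname{tr}D$ and variance $2\|D\|_{\rm HS}^2$. Put $V_N=\langle g,\Sigma g\rangle/s^2$.

*Step 1 (law of the error).* In finite dimension, for $\lambda>0$,
$$\mathbb E\exp(-\lambda\|T\|^2/s^2)=\mathbb E_g\mathbb E\exp\big(i\sqrt{2\lambda}\,\langle g,T\rangle/s\big).$$
Apply Lemma S4 for fixed $g$, with $\varepsilon=m^{-1/4}$, and average over $g$. By (S13), $\mathbb E_gv_2\le C\lambda/(ms^2)$ and $\mathbb E_g\sqrt{v_4}\le C\lambda m^{-3/2}/s^2$. Hence
$$\big|\mathbb Ee^{-\lambda\|T\|^2/s^2}-\mathbb Ee^{-\lambda V_N}\big|\le C\lambda\,m^{-1/4}/(ms^2)\to0 .$$
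The bound is dimension-free, so it extends to $\mathcal H$ by projection.

By (2), the $V_N$ are tight. Each is a $\chi_1^2$ variable plus an independent nonnegative variable. Every subsequence therefore has a further subsequence along which $V_N\rightsquigarrow V$, with $V$ of the same form. The distribution function of $V$ is continuous, and strictly increasing wherever it is positive. So $V$ has a unique $(1-\alpha)$-quantile $c_\infty$. The Laplace transform bound and Theorem 7 give $\|\hat\mu-\bar\mu\|^2/s^2\rightsquigarrow V$ along this subsequence.

*Step 2 (critical value).* In cases (a) and (b), $A_{ij}\mathbb EW_iW_j=\operatorname{Cov}(W_i,W_j)$ for $i\ne j$. Checking the diagonal gives $\Sigma_A=\Sigma$ in case (a), and $\Sigma_A=\Sigma+\sum_iP_iz\otimes P_iz$ in case (b). In case (c), applying (S9) to $\langle f,T\rangle$ gives $\Sigma_A\succeq\Sigma$.

By Lemma S5,
$$\langle g,\hat\Sigma g\rangle/s^2=V_N+\langle g,(\Sigma_A-\Sigma)g\rangle/s^2+R_N,\qquad \mathbb E_gR_N^2=o_P(1).$$
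The middle term is nonnegative, with mean $\operatorname{tr}(\Sigma_A-\Sigma)/s^2$. Thus $\hat c/s^2\ge c_\infty-o_P(1)$ always, and $\hat c/s^2\to c_\infty$ in probability if that mean tends to zero. The coverage claims follow along the subsequence, and hence along the full sequence. They are unaffected by an $o_P(s)$ change of target.

Finally, $\operatorname{tr}\Sigma_A\le K\sum_c\mathbb Ey_c^2\le C/m$, so $\hat c=O_P(1/m)$. For real $\Phi$, Lemma S4 gives $T/s\rightsquigarrow N(0,1)$, and Lemma S5 gives $\hat\Sigma/s^2\to1$ in the two exact cases. ∎

*Proof of Corollary 9.* Use the notation from the proof of Theorem 5. Since $\mathbb E\Delta_0^2=o(\tau^2)$, there is a sequence $\varepsilon_N\to0$ for which the frame event $\{\Delta_0\le\varepsilon_N\tau,\ s\ge c\tau\}$ has probability tending to one.

On this event, eventually $t=0$. By (S8), $m\to\infty$ and $ms^2$ is bounded below, so (2) holds. By (S7), $d(\bar P,P_{Y\mid X=x})=o(s)$. Also,
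$$\sum_i\|P_iz\|^2\le C\,\frac{\max_iP_i(Q)}{\nu(Q)}\le\frac C{Nh^r}=o(s^2).$$
Theorem 8 applies along every sequence of frames in these events. Averaging over the frame proves the joint statements.

For the sufficient condition on $s$, apply the bound on $\Delta_0$ also to the feature $\langle f,\Phi\rangle^2$. It shows that $v_f$ is bounded away from zero with probability tending to one. Conditioning on the selected units and using (3) gives
$$s^2\ge\sum_i\pi_i^{-1}\operatorname{Var}_{P_i}\langle f,z\rangle\ge\frac N{Kn}\Big(\frac{v_f^2}{\nu(Q)}-\frac C{Nh^r}\Big).$$
Since $\nu(Q)\asymp Nh^p$ and $h^{p-r}\to0$, the right side is of order $(nh^p)^{-1}$. This is of order $\tau^2$ because $nh^{p-r}=O(n_1)$. ∎

## S6. Fixed Split Fraction

*Proof of Proposition 11.* Let $8$ divide $N$, and let the population be equally distributed over $(X_1,X_2,Y)\in\{0,1\}^2\times\{\pm1\}$. Each unit is a PSU, and $n_i^*=1$. Take $x=(0,0)$ and $\Phi(y)=y$.

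Each tree makes one cut, on the coordinate with the larger MMD score. For any splitting kernel that separates $\pm1$, the MMD between the children is proportional to the absolute difference of their means. Both possible leaves have population mean zero. With the whole square as window, $t=0$ and $m=N/2$, and Remark 10 gives $ms^2\asymp1$.

Put $b_{0i}=Y_i$ and $b_{ji}=(1-2X_{ij})Y_i$ for $j=1,2$. Define
$$U_j=N^{-1/2}\sum_i(W_i-1)b_{ji},\qquad U_j'=N^{-1/2}\sum_iW_i(S_i-q)b_{ji}.$$
These converge jointly to independent centered normal variables, with variances $1$ and $2q(1-q)$ respectively. We use the same letters for the limits. For any fixed number of trees, the vectors $U'$ have independent limits.

In the limit, a tree chooses $\iota=\arg\max_{j=1,2}|U_j+U_j'/q|$. Its prediction, multiplied by $\sqrt N$, converges in law to
$$U_0+U_\iota-(U_0'+U_\iota')/(1-q).$$
By Theorem 4, the scaled predictions have bounded second moments. For $B\ge B_0$, the averages over $B$ and $B_0$ trees therefore differ by $O(B_0^{-1/2})$ in $L_2$. Letting $N\to\infty$ and then $B_0\to\infty$ shows that the scaled forest converges in law to
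$$F=U_0+\phi(U_1,U_2),\qquad \phi(U_1,U_2)=\mathbb E\big[U_\iota-U_\iota'/(1-q)\mid U_1,U_2\big].$$

The function $\phi$ is odd, so $\mathbb EF=0$. Also $\phi(u_1,u_2)\le\max(u_1,u_2)+C_q$. For $\lambda>0$, this gives
$$\mathbb Ee^{\lambda F}\le2e^{C_q\lambda+\lambda^2}.$$
If $F$ were Gaussian, its variance would be at most 2, and hence $\mathbb Ee^{\lambda F}\le e^{\lambda^2}$.

For fixed $(u_1,u_2)$, the probability of choosing coordinate 2 at $(u_1+\lambda,u_2)$ decays exponentially in $\lambda^2$. Thus
$$\lambda\{\phi(u_1+\lambda,u_2)-(u_1+\lambda)\}\to0\qquad(\lambda\to\infty).$$
Shifting $U_1$ by $\lambda$ and applying Fatou's lemma yields
$$\liminf_{\lambda\to\infty}e^{-\lambda^2}\,\mathbb E\big[e^{\lambda F}1(U_1>|U_2|)\big]\ge1 .$$
By symmetry, the disjoint event $\{U_2>|U_1|\}$ contributes the same amount. Therefore $\liminf e^{-\lambda^2}\mathbb Ee^{\lambda F}\ge2$, so $F$ is not Gaussian. ∎
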